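\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}

\begin{document}

\title{A Sharp Analysis of Least Squares Superposition Codes with
Bernoulli Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sparse superposition codes with $L$ sections on the Gaussian channel,
we study the probability, averaged over the dictionary, that least squares
decoding fails in at least a given fraction of the sections.
The known bound for a Bernoulli dictionary loses $O(L^{-1/2})$ in the exponent
against the bound for a Gaussian dictionary.
Under the same hypotheses we reduce the loss to $O(L^{-4})$, which is the best
order for a loss independent of the rate and the section size.
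For a fixed rate below capacity and a fixed fraction in $(0,1)$, we find the
exact error exponent as $L$ and the section size tend to infinity.
When the section size is a sufficiently large fixed power of $L$, we find the
error probability up to constant factors.
In that regime the Bernoulli dictionary is better than the Gaussian one by a
positive power of the section size.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the effect of replacing the Gaussian
dictionary of a sparse superposition code by a matrix of random signs,
when decoding is by least squares.
We sharpen the bound of Takeishi and Takeuchi \cite{TT18}, and we prove lower
bounds which allow the two dictionaries to be compared directly.

A codeword of length $n$ is a sum of $L$ columns of a dictionary, one from each
of $L$ sections of size $M=L^a$.
Let $R$ be the rate, $C$ the capacity, and $\cE_{\alpha_0}$ the event that at
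least $\alpha_0L$ sections are decoded wrongly.
For a Gaussian dictionary, $R<C$, and $a$ at least an explicit threshold
$a_{v,L}$, Joseph and Barron \cite{JB12} proved
\begin{equation}\label{eq:known}
\Pr[\cE_{\alpha_0}]\le 2L\exp\{-n(h(\alpha_0,C-R)-\iota(L))\}
\end{equation}
with $\iota(L)=0$. The function $h$ is of order $(C-R)^2$ near capacity.
For a Bernoulli dictionary, Takeishi, Kawakita and Takeuchi \cite{TKT14}
obtained (\ref{eq:known}) with $\iota(L)=O(\sqrt{\ln L}/L^{1/4})$, and the main
theorem of \cite{TT18} lowered this to
\[
\iota(L)=O(L^{-1/2}).
\]
The most recent result that we know of \cite{TT25} treats binomial entries with
$d$ trials and has $\iota(L)=O((dL)^{-1/2})$.
For one-bit entries, all these bounds need $C-R=\Omega(L^{-1/4})$.

Under the hypotheses of \cite{TT18}, we prove (\ref{eq:known}) with
\begin{equation}\label{eq:new}
\iota(L)=O(L^{-4}),
\end{equation}
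uniformly in $\alpha_0$, and with $\iota(L)=0$ as soon as $C-R$ exceeds a
constant times $L^{-2}$.
Neither order can be improved in a statement that covers all $a\ge a_{v,L}$.
For fixed $a$ and $\alpha_0$, the required gap to capacity thus drops to the
order $\sqrt{(\ln n)/n}$ known for the Gaussian dictionary.

Upper bounds alone cannot tell which dictionary is better.
We therefore determine, for every fixed $0<R<C$ and $0<\alpha_0<1$, the exact
exponent of $\Pr[\cE_{\alpha_0}]$ as $L,M\to\infty$.
It is the same for both dictionaries.
When $a$ is fixed and sufficiently large, we also determine
$\Pr[\cE_{\alpha_0}]$ up to constant factors, and obtain
\begin{equation}\label{eq:ratio}
\frac{\Pr_{\rm Ber}[\cE_{\alpha_0}]}{\Pr_{\rm Gauss}[\cE_{\alpha_0}]}
=\Theta(M^{-2\gamma})
\end{equation}
with an explicit $\gamma>0$.
In this regime, using random signs is a gain.
The proofs cover every symmetric strictly sub-Gaussian law of the entries.

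Several ingredients come from earlier work.
The splitting of the test statistic behind (\ref{eq:new}) is that of
\cite{JB12}.
In place of the Riemann sum estimates of \cite{TKT14,TT18,TT25} we use
Lindeberg's replacement method \cite{Lin}.
The bound for a given set of wrong sections is Gallager's
\cite{Gal68,Gal85}, which was used for a fraction of wrong users in
\cite{Pol17}.
For codes with independent codewords, tightness of the random coding exponent is
due to Gallager \cite{Gal73}, and the polynomial prefactor is studied in
\cite{AW,SMG,Honda}.
Our upper estimate of the prefactor follows \cite{SMG} and
\cite[Lemma~47]{PPV}.
Superposition codewords share columns, and the main new step in our lower
bounds, Lemma~\ref{lem:stab}, controls this dependence.

Efficient decoders, such as those of \cite{JB14,RGV}, are outside the scope of
this paper; see \cite{VTB} for a survey.

Section~\ref{sec:codes} describes the codes and the earlier bounds.
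Section~\ref{sec:main} states our theorems and derives them from six lemmas,
which are proved in Section~\ref{sec:lemmas}.

\section{Sparse superposition codes}\label{sec:codes}

This section fixes the notation and recalls the results to be improved.
Rates are measured in nats, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Problem setting}

A uniformly distributed message is encoded as a vector in $\mathbb{R}^n$.
The receiver observes the sum $Y$ of this vector and a noise vector $Z$ with
independent Gaussian coordinates.
We scale the noise variance to one, so the average power equals the
signal-to-noise ratio $v>0$, and $C=\frac12\ln(1+v)$.
We write $\Delta=C-R$.

\subsection{Coding}

The dictionary $X$ is an $n\times LM$ matrix whose columns form $L$ sections of
size $M=L^a$.
A message is a vector $\beta\in\{0,1\}^{LM}$ with a single $1$ in each section.
Its codeword is $X\beta$, and $nR=L\ln M$.

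The entries of $X$ are independent copies of $\sqrt{v/L}\,\xi$.
We call the law of $\xi$ {\it admissible} if it is symmetric and
\[
\Ex\xi^2=1,\qquad \Ex e^{t\xi}\le e^{t^2/2}\quad(t\in\mathbb{R}).
\]
Let $\kappa=\Ex\xi^4-3$.
Comparing coefficients of $t^4$ gives $\kappa\le0$.
Also $\kappa\ge-2$, with equality only for the Bernoulli law $\xi=\pm1$.
The Bernoulli law, the standardized binomial law with $d$ fair trials
($\kappa=-2/d$) and the Gaussian law ($\kappa=0$) are admissible.
{\it Throughout the paper the law is fixed and admissible.}

\subsection{Decoding}

The decoder outputs a message minimizing $\|Y-X\beta\|$, with any rule for ties.
The number of {\it mistakes} of $\beta$ is the number of sections in which it
differs from the sent message $\beta^*$.
Let $E_l$ be the event that the output has $l$ mistakes, and put
\[
\cE_{\alpha_0}=\bigcup_{l\ge\alpha_0L}E_l,\qquad
\Pr[\cE_{\alpha_0}]=e^{-nE(\alpha_0,R)}.
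\]
As in \cite{JB12,TT18}, probabilities are taken over the message, the noise and
the dictionary.
Except when we use Fano's inequality, we bound them by events that do not
involve the rule for ties.
By symmetry we may then assume that $\beta^*$ selects the first column of every
section.

\subsection{Performance}

For $0\le\alpha,\lambda\le1$ let $C_\alpha=\frac12\ln(1+\alpha v)$ and
\[
\delta_\alpha=C_\alpha-\alpha C,\qquad
r_\alpha=\frac{\alpha(1-\alpha)v}{1+\alpha v},\qquad
f_\alpha(\lambda)=\lambda\delta_\alpha+\frac12\ln(1-\lambda^2r_\alpha).
\]
The threshold of \cite{JB12} for the section size is
\[
a_{v,L}=\max_{1\le l\le L-1}
\frac{R\ln\binom Ll}{L\ln L\,\max_{0\le\lambda\le1}f_{l/L}(\lambda)} .
\]
Since $f_1\equiv0$, the condition $a\ge a_{v,L}$ says exactly that
\begin{equation}\label{eq:hyp}
\ln\binom Ll\le n\max_{0\le\lambda\le1}f_{l/L}(\lambda)\qquad(1\le l\le L).
\end{equation}
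With $g(x)=\sqrt{1+4x^2}-1$, define
\[
w_v=\frac{v}{4(1+v)^2\sqrt{1+v^3/(4(1+v))}},\qquad
h(\alpha,\Delta)=\min\Bigl\{\alpha w_v\Delta,\
\frac14g\Bigl(\frac{\Delta}{2\sqrt v}\Bigr)\Bigr\}.
\]
We quote two theorems for comparison. Our proofs do not use them.

\begin{thm}[Joseph and Barron \cite{JB12}]\label{thm:JB}
For the Gaussian dictionary, if $a\ge a_{v,L}$ and $R<C$, then
$E(\alpha_0,R)\ge h(\alpha_0,\Delta)-(\ln(2L))/n$.
\end{thm}

\begin{thm}[Takeishi and Takeuchi \cite{TT18}]\label{thm:TT}
For the Bernoulli dictionary, if $a\ge a_{v,L}$ and $R<C$, then
$E(\alpha_0,R)\ge h(\alpha_0,\Delta)-(\ln(2L))/n-\iota(L)$.
Here $\iota(L)$ depends only on $L$, $v$ and $\alpha_0$, and it is
$O(L^{-1/2})$ for fixed $v$ and $\alpha_0$.
\end{thm}

\section{Main results}\label{sec:main}

Our first theorem settles the order of $\iota(L)$ in Theorem~\ref{thm:TT}.

\begin{thm}\label{thm:loss}
(i) There is a constant $K$, depending only on $v$ and the law of $\xi$, such
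that for all $L\ge2$, $0<\alpha_0\le1$, $0<R<C$ and $a\ge a_{v,L}$,
\[
E(\alpha_0,R)\ge h(\alpha_0,\Delta)-\frac{\ln L}{n}-
\begin{cases}
0&\text{if }\Delta\ge K/L^2,\\
K^2/(8vL^4)&\text{otherwise.}
\end{cases}
\]

(ii) Suppose that $\kappa<0$, as for the Bernoulli dictionary.
There is $c>0$ such that, for each sufficiently large $L$,
$\Pr[\cE_1]$ stays bounded away from zero along a sequence of codes with $L$
sections, $a\to\infty$ and $\Delta\to c/L^2$.
Consequently, for fixed $\alpha_0$, every $\iota(L)$ for which the inequality of
Theorem~\ref{thm:TT} holds for all $a\ge a_{v,L}$ and $R<C$ is $\Omega(L^{-4})$.
\end{thm}

{\it Remark:}
If $a$ is bounded and $L$ is large, then $\Delta<K/L^2$ implies
$h(\alpha_0,\Delta)\le(\ln L)/n$.
The conclusion of Theorem~\ref{thm:JB} then holds for the Bernoulli dictionary
at every rate below $C$, without any loss.

In the next two theorems $v$, $R$ and $\alpha_0$ are fixed.
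To respect integrality we take $n=\lceil(L\ln M)/R\rceil$, so that
$e^{-R}\le M^je^{-njR/L}\le1$ for $0\le j\le L$.
For $0<\alpha\le1$ define
\[
F(\rho,\alpha)=\frac\rho2\ln\Bigl(1+\frac{\alpha v}{1+\rho}\Bigr)-\rho\alpha R,
\qquad
E_{\rm r}(\alpha)=\max_{0\le\rho\le1}F(\rho,\alpha).
\]
The maximizer $\rho_\alpha$ is unique and positive
(Lemma~\ref{lem:shape}).

\begin{thm}\label{thm:exp}
Fix $0<R<C$ and $0<\alpha_0<1$.
If $L\to\infty$ and $M\to\infty$, at any relative speed, then
\[
E(\alpha_0,R)\to\min\{E_{\rm r}(\alpha_0),E_{\rm r}(1)\}.
\]
\end{thm}

To see the influence of the law of $\xi$ we need more precision.
Let $\nu_\alpha=(1+\rho_\alpha)/2$ if $\rho_\alpha<1$, and $\nu_\alpha=1/2$ if
$\rho_\alpha=1$. Put
\[
\gamma_\alpha=\frac{\alpha v^2\rho_\alpha^2}
{8R(1+\rho_\alpha)(1+\rho_\alpha+\alpha v)^2},\qquad
\Pi(\alpha)=\binom{L}{\lceil\alpha L\rceil}\,n^{-\nu_\alpha}\,
e^{-nF(\rho_\alpha,\lceil\alpha L\rceil/L)}\,M^{\kappa\gamma_\alpha}.
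\]
Finally, let $\alpha_*=\alpha_0$ if $E_{\rm r}(\alpha_0)\le E_{\rm r}(1)$, and
$\alpha_*=1$ otherwise.

\begin{thm}\label{thm:order}
Fix $0<R<C$ and $0<\alpha_0\le1$.
There is a finite $a^*=a^*(v,R,\alpha_0)$ such that, for each fixed $a\ge a^*$
and $M=\lceil L^a\rceil$,
\[
\Pr[\cE_{\alpha_0}]=\Theta(\Pi(\alpha_*))\qquad(L\to\infty).
\]
\end{thm}

Only the last factor of $\Pi$ depends on the law. This gives the following.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:order}, relation (\ref{eq:ratio})
holds with $\gamma=\gamma_{\alpha_*}>0$.
For any other admissible law and all sufficiently large $L$, the error
probability is strictly larger than for the Bernoulli law.
\end{cor}

{\it Remark:}
For binomial entries the factor is $M^{-2\gamma/d}$.
So in this regime the order of the error probability gets worse as $d$ grows,
although the upper bound of \cite{TT25} gets better.
We have not computed $K$ or $a^*$, and we do not claim
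Theorem~\ref{thm:order} for all $a\ge a_{v,L}$.
The comparison concerns averages over the dictionary.

We now state the lemmas.
From here on $L$ is sufficiently large, and $c,c'$ denote positive constants
that may change between occurrences.
Theorem~\ref{thm:loss} rests on the next bound, which takes the place of
\cite[Lemma~4]{TT18}.
Its error term acts as a shift of the rate, because it is multiplied by $\mu$.

\begin{lem}\label{lem:El}
There is $K_0$, depending only on $v$ and the law, such that for all $M$ and
$n$, all $1\le l\le L$, $\alpha=l/L$ and $0<\mu\le\lambda\le1$,
\[
\Pr[E_l]\le\Bigl[\binom Ll e^{-nf_\alpha(\lambda)}\Bigr]^{\mu/\lambda}
\exp\Bigl\{-n\mu\Bigl(\alpha\Delta-\frac{\mu\alpha^2v}{2}
-\frac{K_0}{L^2}\Bigr)\Bigr\}.
\]
\end{lem}

All comparisons with the Gaussian dictionary go through the following lemma.
It allows sums with very few terms, which is the case responsible for the order
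$L^{-1/2}$ in \cite{TT18}.

\begin{lem}\label{lem:mom}
Fix $k$. Let $W=(W_0,\dots,W_k)$ have independent coordinates, where
$W_0\sim N(0,1)$ and $W_i$ is a sum of $j_i$ dictionary entries,
$0\le j_i\le L$.
Put $p_i=j_iv/L$, $\Sigma={\rm diag}(1,p_1,\dots,p_k)$ and $G\sim N(0,\Sigma)$.
Let $\phi(x)=e^{-x^THx/2}$ with $H$ symmetric, and $J=H(I+\Sigma H)^{-1}$.
Uniformly on any compact set of pairs $(p,H)$ on which $\Ex\phi(G)<\infty$,
\begin{align}
\Ex\phi(W)&=\Ex\phi(G)\,\exp\Bigl\{\frac{\kappa v}{8L}\sum_{i=1}^kp_iJ_{ii}^2
+O\Bigl(\frac{\|H\|}{L^2}\Bigr)\Bigr\},\label{eq:mom}\\
\Ex[q(W)\phi(W)]&=\Ex[q(G)\phi(G)]+O(1/L)\label{eq:poly}
\end{align}
for each fixed polynomial $q$.
\end{lem}

The matrix $J$ can be read off from the Gaussian identity
\begin{equation}\label{eq:shift}
\Ex\phi(G+x)=e^{-x^TJx/2}\,\Ex\phi(G).
\end{equation}

The remaining four lemmas serve Theorems~\ref{thm:exp} and~\ref{thm:order}.
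The first explains why only $\alpha_0$ and $1$ appear there.

\begin{lem}\label{lem:shape}
Let $0<R<C$. For $0<\alpha\le1$ the maximizer $\rho_\alpha$ is unique and
positive, and $E_{\rm r}'(\alpha)=\partial_\alpha F(\rho_\alpha,\alpha)$.
If $0<\alpha_0<1$, then every minimizer of $E_{\rm r}$ on $[\alpha_0,1]$ is an
endpoint.
If $\alpha_0$ is a minimizer then $E_{\rm r}'(\alpha_0)>0$, and if $1$ is a
minimizer then $E_{\rm r}'(1)<0$.
\end{lem}

For $0\le\rho\le1$ and $\alpha=l/L$, write
\[
T=1+\rho,\quad s=\alpha v,\quad D=T+s,\quad
\eta=\frac{\kappa vs\rho^2}{8LT^2D^2},\quad
m_t(y)=\sqrt{\frac{T}{T+t}}\;e^{-y^2/(2(T+t))}.
\]
For $t=jv/L$ let $\hat m_t(y)=\Ex m_0(y-B)$, where $B$ is a sum of $j$ entries.
For the Gaussian dictionary $\hat m_t=m_t$.
Set
\[
\Phi_k=\frac1{\sqrt{2\pi}}\int\hat m_s(y)^k\,m_s(y)^{T-k}\,dy.
\]

\begin{lem}\label{lem:Gal}
Uniformly in $0\le\rho\le1$ and $1\le l\le L$,
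\begin{align}
\Phi_k&=(T/D)^{\rho/2}\exp\{k\eta+O(L^{-2})\}\qquad(k=0,1,2,3),
\label{eq:Phi}\\
\Pr[E_l]&\le\binom Ll\exp\{-nF(\rho,\alpha)+nT\eta+O(n/L^2)\}.\label{eq:Gal}
\end{align}
\end{lem}

The last two lemmas concern a change of measure.
Fix $0<R<C$ and $\bar\alpha\in(0,1]$, and let
\[
\rho=\rho_{\bar\alpha},\qquad l=\lceil\bar\alpha L\rceil,\qquad \alpha=l/L,
\qquad S=\{1,\dots,l\}.
\]
The {\it rival} is the message that selects the second column in the sections
of $S$ and the first column elsewhere.
Let $A$ and $B$ be the sums over $S$ of the first and of the second columns,
and let $Y'=A+Z$.
Define the {\it score} of a message by
\[
V(\beta)=\sum_{i=1}^n\ln\frac{m_0((Y-X\beta)_i)}{m_s(Y'_i)}.
\]
The decoder maximizes the score.
With $u(x,y)=\ln(m_0(y-x)/m_s(y))$, the scores of $\beta^*$ and of the rival are
\[
U=\sum_iu(A_i,Y_i'),\qquad V=\sum_iu(B_i,Y_i').
\]
Let $Q$ be the measure with density $e^{V-\rho U}/\Phi_2^n$ with respect to
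$\Pr$.
Since the noise density is $m_0^T/\sqrt{2\pi}$, this is a probability measure
with the following description.
The rows are independent and identically distributed, and $Y_i'$ has density
proportional to $\hat m_s^2m_s^{\rho-1}$.
Given $Y'$, the first columns in $S$ and the second columns in $S$ form two
independent families with the same law.
The conditional law of $A$ has density $e^{U-\Gamma}$ with respect to its
original law, where
\[
\Gamma=\sum_i\ln\frac{\hat m_s(Y_i')}{m_s(Y_i')}.
\]
All other columns keep their law and are independent of these variables.

Let $\pi(x|Y')$ be the probability, for fixed $Y'$, that
$\sum_iu(B_i',Y_i')\ge x$ when $B'$ is a sum of $l$ independent columns with the
original law.

\begin{lem}\label{lem:local}
We have $\Ex_QU\ge n\alpha R-O(n/L)$, and $\Ex_QU=n\alpha R+O(n/L)$ if $\rho<1$.
There are constants $K_1$ and $\ell$ such that the following holds for all
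large $L$ and $n$, with no relation assumed between them.
There are events $\cG'\subset\cG$, determined by $Y'$, with
$Q(\cG)=1-O(n^{-2})$ and $Q(\cG')\ge3/4$, and:

(i) On $\cG$, given $Y'$, the $Q$-probability that $U$ lies in any specified
unit interval is at most $K_1/\sqrt n$, and
$\pi(x|Y')\le K_1e^{\Gamma-x}/\sqrt n$ for all $x$.
Everywhere, $\pi(x|Y')\le e^{\Gamma-x}$.

(ii) On $\cG'$, given $Y'$, the $Q$-probability that $U$ lies in any specified
interval of length $\ell$ inside $[\Ex_QU-4\sqrt n,\Ex_QU+4\sqrt n]$ is at least
$1/\sqrt n$.
\end{lem}

We also have to control messages that share columns with $\beta^*$ or with the
rival.
The {\it pattern} of $\beta$ is the triple $(S_1,S_2,S_3)$, where $S_1$ and $S_2$
are the sets of sections in $S$ in which $\beta$ selects the first and the
second column, and $S_3$ is the set of its mistakes outside $S$.
Put
\[
\theta_i=|S_i|/l\quad(i=1,2,3),\qquad\theta_0=1-\theta_1-\theta_2,\qquad
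d(\theta)=\theta_3+1-\max\{\theta_0,\theta_1,\theta_2\}.
\]
A message has at most $l$ mistakes exactly when $\theta_3\le\theta_1$.
Three patterns have $d(\theta)=0$: those of $\beta^*$ and of the rival, and
$(\emptyset,\emptyset,\emptyset)$. We call them {\it corners}.

\begin{lem}\label{lem:stab}
There are $\lambda\in(0,1]$ and $c_0>0$, depending only on $v$, $R$ and
$\bar\alpha$, with the following property.
For every $M$, every real $x$ and every pattern with $\theta_3\le\theta_1$, the
$Q$-probability that some $\beta$ with this pattern satisfies
\[
V(\beta)\ge\theta_0n(\alpha R+\eta)+\theta_1U+\theta_2V+x
\]
is at most $\exp\{-\lambda x-c_0n\,d(\theta)+O(n/L^2)\}$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:loss}}

{\it Part (i).}
Let $\bar h=\min\{\alpha w_v\Delta,\Delta^2/(8v)\}$.
Since $g(x)\le2x^2$, we have $\bar h\ge h(\alpha,\Delta)$.
If $\Delta<K/L^2$, then $h(\alpha_0,\Delta)\le K^2/(8vL^4)$ and there is nothing
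to prove.
Assume $\Delta\ge K/L^2$.
As $\Delta<C$, a large $K$ forces $L$ to be large.
It suffices to show
\begin{equation}\label{eq:goal}
\Pr[E_l]\le e^{-n\bar h}\qquad(1\le l\le L,\ \alpha=l/L),
\end{equation}
and to sum over $l\ge\alpha_0L$.

Put $w=v/(4(1+v)^2)$, so that $w_v\le w\le1/16$.
The function $\alpha\mapsto\delta_\alpha$ vanishes at $0$ and $1$, and its second
derivative is at most $-2wv$. Hence
\begin{equation}\label{eq:delta}
\delta_\alpha\ge wv\alpha(1-\alpha)\ge wr_\alpha.
\end{equation}

We first treat small $\alpha$.
Uniformly in $\lambda\in[0,1]$,
\[
\lim_{\alpha\to0}\frac{f_\alpha(\lambda)}{\alpha}
=\lambda x_0-\frac{\lambda^2v}2,\qquad
\lim_{\alpha\to1}\frac{f_\alpha(\lambda)}{1-\alpha}
=\lambda x_1-\frac{\lambda^2v}{2(1+v)},
\]
where $x_0=v/2-C$ and $x_1=C-v/(2(1+v))$.
Both are at least $wv$ by (\ref{eq:delta}).
Let $b_0,b_1>0$ be the maxima of the two limits over $\lambda\in[0,1]$.
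From $1+v=e^{2C}$ we get
\[
x_0-e^Cx_1=(1+e^C)(\sinh C-C)>0.
\]
So for $\lambda>0$ the first limit at $\lambda e^{-C}$ exceeds the second at
$\lambda$, and therefore $b_0>b_1$.
Condition (\ref{eq:hyp}) for $l=L-1$ gives
\begin{equation}\label{eq:nL}
L\ln L\le n(b_1+o(1))\qquad(L\to\infty).
\end{equation}
Thus $\ln\binom Ll\le l\ln L\le n\alpha(b_1+o(1))$.
Apply Lemma~\ref{lem:El} with $\mu=\lambda=\min\{1,x_0/v\}\ge w$, the value that
attains $b_0$. Using $L^{-2}\le\alpha/L$, we obtain
\[
-\frac1n\ln\Pr[E_l]\ge w\alpha\Delta+\alpha\Bigl(\frac{f_\alpha(\lambda)}\alpha
-b_1-o(1)-\frac{\alpha v}2-\frac{K_0}L\Bigr).
\]
There is $\alpha_1=\alpha_1(v)>0$ such that the bracket is positive for
$\alpha\le\alpha_1$ and large $L$. This proves (\ref{eq:goal}) for these $\alpha$.

Now let $\alpha>\alpha_1$. By (\ref{eq:delta}), for $0\le\lambda<1$,
\[
f_\alpha'(\lambda)\ge r_\alpha\Bigl(w-\frac{\lambda}{1-\lambda^2}\Bigr),\qquad
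f_\alpha(\lambda)\ge\lambda r_\alpha\Bigl(w-\frac{\lambda}{2(1-\lambda^2)}\Bigr).
\]
So $f_\alpha$ has a maximizer $\lambda_\alpha\ge w/2$, and $f_\alpha\ge0$ on
$[0,3w/2]$.
Choose $\mu=3\bar h/(2\alpha\Delta)$.
Then $\mu\le3w/2$ and $\mu\alpha v/2\le3\Delta/32$.
If $K\ge32K_0/\alpha_1$, it follows that
\[
\mu\Bigl(\alpha\Delta-\frac{\mu\alpha^2v}2-\frac{K_0}{L^2}\Bigr)
\ge\frac78\mu\alpha\Delta\ge\frac54\bar h.
\]
If $\mu\le w/2$, take $\lambda=\lambda_\alpha$ in Lemma~\ref{lem:El}.
Its first factor is at most $1$ by (\ref{eq:hyp}), and (\ref{eq:goal}) follows.
If $\mu>w/2$, take $\lambda=\mu$, so that the first factor is at most $2^L$.
In this case $\Delta\ge16\mu\alpha v/3$ and $\bar h=2\mu\alpha\Delta/3$ are
bounded below by positive constants depending only on $v$.
By (\ref{eq:nL}), $2^L\le e^{n\bar h/4}$ for large $L$, and (\ref{eq:goal})
follows again.

{\it Part (ii).}
A coordinate $Y_1$ of $Y$ is a sum of $L$ entries plus noise.
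Let $I_L$ be the mutual information between that sum and $Y_1$.
Then $C-I_L$ is the relative entropy of $Y_1$ with respect to
$Y_G\sim N(0,1+v)$.
Apply (\ref{eq:mom}) to $e^{-Y_1^2/2}$, for which $J_{11}=1/(2+v)$.
As $\kappa\ne0$, Pinsker's inequality gives a constant $c>0$ with
\[
C-I_L\ge2\bigl(\Ex e^{-Y_1^2/2}-\Ex e^{-Y_G^2/2}\bigr)^2\ge2c/L^2
\]
for large $L$.
(This order is familiar from the entropic central limit theorem \cite{BCG}.)

Fix a large $L$, let $M\to\infty$, and take
$n=\lceil(L\ln M)/(C-c/L^2)\rceil$.
Then $R\to C-c/L^2>I_L$, and $a\ge a_{v,L}$ eventually.
Since $I(\beta^*;Y|X)\le nI_L$, Fano's inequality keeps
$\sum_{l\ge1}\Pr[E_l]$ bounded away from zero.
For $1\le l<L$, (\ref{eq:delta}) gives
$\delta_\alpha\ge wv(L-1)/L^2>K_0/L^2$.
So Lemma~\ref{lem:El} with a small fixed $\mu=\lambda$ shows that
$\Pr[E_l]\to0$.
Hence $\Pr[\cE_1]=\Pr[E_L]$ stays bounded away from zero.
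For every $\alpha_0$ we get $E(\alpha_0,R)\to0$, which forces
$\iota(L)\ge h(\alpha_0,c/L^2)=\Omega(L^{-4})$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:exp}}

Use (\ref{eq:Gal}) with $\rho=\rho_{l/L}$, together with $\eta\le0$ and
Lemma~\ref{lem:shape}. This gives
\[
\Pr[\cE_{\alpha_0}]\le2^L
\exp\{-n\min\{E_{\rm r}(\alpha_0),E_{\rm r}(1)\}+O(n/L^2)\}.
\]
Since $L/n\to0$, one half of the theorem follows.

For the other half, fix $0<\epsilon<1-\alpha_0$, and let $\bar\alpha$ be either
$\alpha_0/(1-\epsilon)$ or $1$.
Consider a message $\beta'$ whose set of mistakes is $S$.
Let ${\cal F}(\beta')$ be the event that every $\beta$ with at most $l$ mistakes
and $V(\beta)\ge V(\beta')$ agrees with $\beta'$ in more than $(1-\epsilon)l$
sections of $S$.
This event implies $\cE_{\alpha_0}$.
At most $2^lM^{\epsilon l}$ of these events occur together, because each such
$\beta'$ must agree in more than $(1-\epsilon)l$ sections of $S$ with one fixed
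best message among those with at most $l$ mistakes.
Writing ${\cal F}$ for the event of the rival, we get by symmetry
\begin{equation}\label{eq:overlap}
\Pr[\cE_{\alpha_0}]\ge\frac{(M-1)^l}{2^lM^{\epsilon l}}\,
\Phi_2^n\,\Ex_Q[e^{\rho U-V}1_{\cal F}].
\end{equation}

Fix a large integer $N$ and split the rows into $b$ blocks of $N$ or $N+1$ rows,
so that $n/(2N)\le b\le n/N$.
Apply Lemma~\ref{lem:local}(ii) to each block, and recall that $U$ and $V$ are
independent and identically distributed given $Y'$.
With probability at least $c\in(0,1)$, which does not depend on $N$, the centered
contributions of a block to $U$ and $V$ lie in $[0,\sqrt N]$ and
$[2\sqrt N,3\sqrt N]$ respectively.
This happens in all blocks with probability at least $c^{n/N}$.
In that case, for large $L$,
\[
V\ge\max\{U,n(\alpha R+\eta)\}+\frac n{2\sqrt N},\qquad
\rho U-V\ge(\rho-1)\Ex_QU-\frac{3n}{\sqrt N}.
\]
If ${\cal F}$ nevertheless fails, then the event in Lemma~\ref{lem:stab} occurs
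with $x=\epsilon n/(2\sqrt N)$ for some pattern with
$\theta_0+\theta_1\ge\epsilon$.
The probability of this is at most
\[
3^L\exp\{-\lambda\epsilon n/(2\sqrt N)+O(n/L^2)\}.
\]
This is below $c^{n/N}/2$ if we take first $N$, and then $L$ and $M$, large.

By Lemma~\ref{lem:local}, $(\rho-1)\Ex_QU=(\rho-1)n\alpha R+O(n/L)$.
Hence (\ref{eq:overlap}) and (\ref{eq:Phi}) yield
\[
\limsup E(\alpha_0,R)\le E_{\rm r}(\bar\alpha)+\epsilon R+O(N^{-1/2}).
\]
Let $N\to\infty$ and then $\epsilon\to0$, for both choices of $\bar\alpha$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:order}}

Now $n=\Theta(L\ln L)$, so $n/L^2\to0$.
We use the measure $Q$ for $\bar\alpha\in\{\alpha_0,1\}$, and write
$\nu=\nu_{\bar\alpha}$.
By (\ref{eq:Phi}),
\begin{equation}\label{eq:Gamma}
\Ex_Qe^{k\Gamma}=(\Phi_{2+k}/\Phi_2)^n=e^{kn\eta+o(1)}\qquad(k=-2,1).
\end{equation}
Since $nT\eta=\kappa\gamma_{\bar\alpha}\ln M+o(1)$, we also have
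\begin{equation}\label{eq:Pi}
\Pi(\bar\alpha)=\Theta\Bigl(\binom Ll\Phi_2^n\,M^{\rho l}\,
e^{(\rho-1)n\eta}\,n^{-\nu}\Bigr).
\end{equation}

{\it Lower bound.}
Let $u_0=n(\alpha R+\eta)-\frac12\ln n+K_2$, where $K_2\ge0$ is a constant with
$K_1e^{2-K_2}\le1/2$.
By (\ref{eq:Gamma}) and Markov's inequality, the event
$\cG'\cap\{\Gamma\le n\eta+2\}$ has $Q$-probability at least $1/2$.
Condition on a value of $Y'$ in this event.

By Lemma~\ref{lem:local}(i) and a union bound, with probability at least $1/2$
all messages of pattern $(\emptyset,\emptyset,\emptyset)$ have score below $u_0$.
Given $Y'$, this event is independent of $(U,V)$.
We impose a further condition on $(U,V)$, whose probability is bounded by
Lemma~\ref{lem:local}(ii).
\begin{itemize}
\item If $\rho<1$, then $u_0=\Ex_QU+O(\ln n)$.
We require $U\in(u_0,u_0+\ell]$ and $V\in(u_0+\ell,u_0+2\ell]$.
This has probability at least $1/n$.
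\item If $\rho=1$, then $u_0\le\Ex_QU+O(\ln n)$.
We lay consecutive intervals of length $\ell$ in
$(\Ex_QU+\sqrt n,\Ex_QU+3\sqrt n]$, and require that $U$ lie in one of them and
$V$ in the next. This has probability at least $c/\sqrt n$.
\end{itemize}
In both cases $V>U>u_0$ and $e^{\rho U-V}\ge c\,e^{(\rho-1)u_0}$.

Next consider, without conditioning, the patterns with $\theta_3\le\theta_1$ that
are not corners.
For these, $k=l\,d(\theta)$ is a positive integer, and the pattern differs from a
corner in $k$ sections.
So at most $3(2L)^k$ patterns have a given $k$.
Use Lemma~\ref{lem:stab} with $x=-\frac12\ln n$.
The $Q$-probability that a message with such a pattern has score at least
$\max\{U,V,u_0\}$ is then at most
\[
O(\sqrt n)\sum_{k\ge1}\bigl(2LM^{-c_0/R}\bigr)^k.
\]
This is $o(1/n)$ when $a\ge3R/c_0$.

After removing this last event, we are left with $Q$-probability at least $c/n$
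if $\rho<1$, and at least $c/\sqrt n$ if $\rho=1$.
On what is left, the rival is the unique best message among those with at most
$l$ mistakes.
Under $\Pr$, the rival therefore has this property with probability at least
\[
c\,\Phi_2^n\,e^{(\rho-1)n(\alpha R+\eta)}\,n^{-\nu}.
\]
The corresponding events for the $\binom Ll(M-1)^l$ messages with exactly $l$
mistakes are disjoint and equally likely.
Each of them forces the output to have at least $l$ mistakes.
For $a\ge1$ we have $(M-1)^l\ge cM^l$.
By (\ref{eq:Pi}), $\Pr[\cE_{\alpha_0}]\ge c\,\Pi(\bar\alpha)$, and we may take
$\bar\alpha=\alpha_*$.

{\it Upper bound for the leading term.}
Let $\tilde U=U-\Gamma-l\ln M$.
The density of the $\Pr$-law of $(A,Y')$ with respect to its $Q$-law is
$\Phi_2^ne^{\rho U-\Gamma}$.
A union bound over the sets of mistakes, followed by a conditional union bound
over the messages, gives
\[
\Pr[E_l]\le\binom Ll\Ex\min\{1,M^l\pi(U|Y')\}
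=\binom Ll\Phi_2^nM^{\rho l}\,\Ex_Q[e^{(\rho-1)\Gamma}\chi],
\]
where $\chi=\Ex_Q[e^{\rho\tilde U}\min\{1,M^l\pi(U|Y')\}\mid Y']$.
By Lemma~\ref{lem:local}(i), $\chi\le1$ everywhere, and on $\cG$
\[
\chi\le\Ex_Q\bigl[e^{\rho\tilde U}\min\{1,K_1e^{-\tilde U}/\sqrt n\}\bigm|Y'\bigr].
\]
For $\rho=1$ the right side is at most $K_1/\sqrt n$.
For $0<\rho<1$, we split according to the integer part $j$ of
$\tilde U+\frac12\ln n$ and bound it by
$O(n^{-(1+\rho)/2})\sum_{j\in\mathbb Z}\min\{e^{\rho j},e^{(\rho-1)j}\}$.
So $\chi=O(n^{-\nu})$ on $\cG$.
As $\nu\le1$ and $Q(\cG^c)=O(n^{-2})$, we get $\Ex_Q\chi^2=O(n^{-2\nu})$.
By Jensen's inequality and (\ref{eq:Gamma}),
$\Ex_Qe^{2(\rho-1)\Gamma}\le e^{2(\rho-1)n\eta+o(1)}$.
The Cauchy--Schwarz inequality and (\ref{eq:Pi}) now give
$\Pr[E_l]=O(\Pi(\bar\alpha))$.
This completes the proof if $\alpha_0=1$.

{\it The other terms.}
Let $\alpha_0<1$, and let $\bar\alpha$ be a minimizer of $E_{\rm r}$ on
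$[\alpha_0,1]$.
By Lemma~\ref{lem:shape} there are $\epsilon,c'>0$, depending only on
$(v,R,\alpha_0)$, such that
\[
F(\rho,l'/L)\ge F(\rho,l/L)+2c'|l'-l|/L
\]
whenever $\alpha_0L\le l'\le L$ and $|l'/L-\bar\alpha|\le\epsilon$.
Replacing $l$ by $l'$ changes $\eta$ by $O(|l'-l|/L^2)$, and
$\binom L{l'}\le\binom LlL^{|l'-l|}$.
So (\ref{eq:Gal}) gives
\[
\Pr[E_{l'}]\le O(n)\,\Pi(\bar\alpha)\bigl(LM^{-c'/R}\bigr)^{|l'-l|}.
\]
For $a\ge3R/c'$, the sum over these $l'\ne l$ is $o(\Pi(\bar\alpha))$.

Note that
$\Pi(\bar\alpha)=\binom Ll\exp\{-nE_{\rm r}(\bar\alpha)+O(\ln L)\}$.
Outside the $\epsilon$-neighborhoods of the minimizers we have
$E_{\rm r}\ge E_{\rm r}(\alpha_*)+c$ on $[\alpha_0,1]$.
By (\ref{eq:Gal}), those terms sum to
$O(2^Le^{-n(E_{\rm r}(\alpha_*)+c)})=o(\Pi(\alpha_*))$.
Finally, if both endpoints are minimizers, then $\Pi(1)=o(\Pi(\alpha_0))$,
because $\binom L{\lceil\alpha_0L\rceil}$ grows exponentially in $L$.
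Hence $\Pr[\cE_{\alpha_0}]=O(\Pi(\alpha_*))$.
\hfill$\square$

\section{Proofs of lemmas}\label{sec:lemmas}

When we compute with a single row, we omit the row index.
The {\it Gaussian value} of an expectation is its value for the Gaussian
dictionary.

\subsection{Proof of Lemma \ref{lem:mom}}

The condition $\Ex\phi(G)<\infty$ means that $I+\Sigma^{1/2}H\Sigma^{1/2}$ is
positive definite.
By compactness there are $r>1$ and $0<\epsilon<1$ such that
$r\Sigma^{1/2}H\Sigma^{1/2}\succeq-(1-\epsilon)I$ on the whole set.

Call $W'$ a {\it hybrid} if it arises from $W$ by replacing some entries with
independent $N(0,v/L)$ variables and multiplying some entries by constants in
$[0,1]$.
By admissibility, $W'=\Sigma^{1/2}W''$ for a vector $W''$ with
$\Ex e^{x^TW''}\le e^{\|x\|^2/2}$ for all $x$.
With an independent standard normal vector $G'$,
\[
\Ex\phi(W')^r\le\Ex e^{(1-\epsilon)\|W''\|^2/2}
=\Ex e^{\sqrt{1-\epsilon}\,G'^TW''}
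\le\Ex e^{(1-\epsilon)\|G'\|^2/2}=\epsilon^{-(k+1)/2}.
\]
The moments of hybrids are uniformly bounded as well.
Each derivative of $\psi=q\phi$ is a polynomial times $\phi$.
So H\"older's inequality gives, for every fixed order $j$,
\begin{equation}\label{eq:holder}
\Ex\bigl[(1+|\xi'|^6)\,|\partial^j\psi(W')|\bigr]=O(1),
\end{equation}
where $\xi'$ is any one of the standardized entries, original or Gaussian.
For $\psi=\phi$ and $j\ge1$ the bound is $O(\|H\|)$, since every coefficient of
the polynomial contains an entry of $H$ as a factor.

Replace the entries of $W$ by Gaussian ones, one at a time.
Consider a step that concerns an entry of $W_i$, and let $W^\circ$ be the current
hybrid with that entry set to zero.
The moments of $\xi$ of orders $1,2,3,5$ agree with the Gaussian ones.
By Taylor's formula with integral remainder and (\ref{eq:holder}), the
expectation of $\psi$ before the step minus that after the step is
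\begin{equation}\label{eq:step}
\frac{\kappa v^2}{24L^2}\,\Ex\,\partial_i^4\psi(W^\circ)+O(L^{-3}).
\end{equation}
There are at most $kL$ steps, which proves (\ref{eq:poly}).

For $\psi=\phi$ the error in (\ref{eq:step}) is $O(\|H\|L^{-3})$.
Restoring the missing entry of $W^\circ$ changes
$\Ex\,\partial_i^4\phi$ by $O(\|H\|/L)$, by Taylor's formula of second order.
Replacing the remaining entries by Gaussian ones changes it by $O(\|H\|/L)$, by
(\ref{eq:step}) applied to $\partial_i^4\phi$.
By (\ref{eq:shift}), $\Ex\,\partial_i^4\phi(G)=3J_{ii}^2\Ex\phi(G)$.
Summing (\ref{eq:step}) therefore gives
\[
\Ex\phi(W)=\Ex\phi(G)\Bigl(1+\frac{\kappa v}{8L}\sum_{i=1}^kp_iJ_{ii}^2\Bigr)
+O(\|H\|L^{-2}).
\]
On the compact set, $\Ex\phi(G)$ is bounded away from zero and $J=O(\|H\|)$.
Taking logarithms proves (\ref{eq:mom}).
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:El}}

In this proof $S$ ranges over all sets of $l$ sections, and $A_S$ is the sum of
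the sent columns in $S$.
We use $m_s$ and $\hat m_s$ with $\rho=0$, and put $\omega=\hat m_s/m_s$.
Following \cite{JB12}, introduce
\[
\bar Z=\frac{Z+\alpha X\beta^*}{\sqrt{1+\alpha^2v}},\qquad
Z_S=\frac{Z+A_S}{\sqrt{1+\alpha v}}.
\]
On $E_l$, the sum of $\exp\{(\|Z\|^2-\|Y-X\beta\|^2)/2\}$ over the messages with
$l$ mistakes is at least $1$.
Given $Z$ and the sent columns, the expectation of this sum is at most
$\Lambda\sum_S\Lambda_S$, where
\[
\Lambda=e^{-n\alpha\Delta+(\|Z\|^2-\|\bar Z\|^2)/2},\qquad
\Lambda_S=e^{-n\delta_\alpha+(\|\bar Z\|^2-\|Z_S\|^2)/2}
\prod_{i=1}^n\omega((Z+A_S)_i).
\]
We use Markov's inequality, $\min\{1,x\}\le x^\mu$, H\"older's inequality, and
subadditivity of $x^\lambda$. They give
\begin{equation}\label{eq:two}
\Pr[E_l]\le\Ex\Bigl[\Lambda^\mu\Bigl(\sum_S\Lambda_S\Bigr)^\mu\Bigr]
\le(\Ex\Lambda^\mu)^{1-\mu/\lambda}
\Bigl(\sum_S\Ex[\Lambda^\mu\Lambda_S^\lambda]\Bigr)^{\mu/\lambda}.
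\end{equation}
The expectations on the right factor over the rows.
For one row let
\[
\varphi_\lambda=\exp\{\mu(Z^2-\bar Z^2)/2+\lambda(\bar Z^2-Z_S^2)/2\},
\]
and let $y_\lambda$ be the Gaussian value of $\Ex\varphi_\lambda$.

For the Gaussian dictionary, $Z$, $\bar Z$ and $Z_S$ are standard normal.
Put $r'=\alpha^2v/(1+\alpha^2v)$.
The correlation of $Z$ and $\bar Z$ is $\sqrt{1-r'}$, that of $\bar Z$ and $Z_S$
is $\sqrt{1-r_\alpha}$, and that of $Z$ and $Z_S$ is the product of the two.
So $Z$ and $Z_S$ are independent given $\bar Z$.
Integrating them out first, we find that $y_\lambda$ is finite for all
$\alpha,\lambda,\mu\in[0,1]$, and
\[
y_\lambda^{-2}=(1-\lambda^2r_\alpha)(1-\mu r')+(1+\lambda r_\alpha)\mu(1-\mu)r'
\ge(1-\lambda^2r_\alpha)(1-\mu^2r').
\]
Since $-\ln(1-\mu^2r')\le\mu^2r'/(1-r')=\mu^2\alpha^2v$, this gives
\[
y_\lambda\le(1-\lambda^2r_\alpha)^{-1/2}e^{\mu^2\alpha^2v/2}.
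\]

For a general law we use $\omega^\lambda\le1-\lambda+\lambda\omega$.
Write $\omega(y)=\Ex m_0(y-B')/m_s(y)$ with an independent sum $B'$ of $l$
entries.
Up to a constant factor, each of $\Ex\varphi_0$, $\Ex\varphi_\lambda$ and
$\Ex[\varphi_\lambda\omega(Z+A_S)]$ is then covered by Lemma~\ref{lem:mom}, with
$W=(Z,A_S,X\beta^*-A_S,B')$.
Their Gaussian values are $y_0$, $y_\lambda$ and $y_\lambda$, and their matrices
$H$ have norms $O(\mu)$, $O(\lambda)$ and $O(1)$.
As $\kappa\le0$, the term of order $1/L$ in (\ref{eq:mom}) can be dropped, so
\[
\Ex\varphi_0\le y_0e^{O(\mu/L^2)},\qquad
\Ex[\varphi_\lambda\,\omega(Z+A_S)^\lambda]\le y_\lambda e^{O(\lambda/L^2)}.
\]
Substituting these into (\ref{eq:two}) proves the lemma.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:shape}}

Use $T$, $s$ and $D$ also for real $\alpha$. Then
\[
\partial_\rho F=\frac12\ln\frac DT-\frac{\rho s}{2TD}-\alpha R
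=\frac s2\Bigl(\psi(T,D)-\frac{2R}v\Bigr),\qquad
\psi(T,D)=\int_0^1\frac{dx}{T+x(D-T)}-\frac{T-1}{TD}.
\]
In the region $1\le T\le2$, $D>T$, both terms of $\psi$ are strictly decreasing
in $T$. Moreover
\[
\partial_D\psi<-\frac1{2D^2}+\frac{T-1}{TD^2}\le0.
\]
So $F$ is strictly concave in $\rho$.
Also $\partial_\rho F(0,\alpha)=C_\alpha-\alpha R>0$.
Hence $\rho_\alpha$ is unique, positive and continuous in $\alpha$.
At $\rho=\rho_\alpha$ we have $\psi\ge2R/v$, with equality if $\rho_\alpha<1$.

We claim that $D_\alpha=1+\rho_\alpha+\alpha v$ is strictly increasing.
Suppose that $\alpha<\alpha'$ and $D_{\alpha'}\le D_\alpha$.
Then $\rho_{\alpha'}<\rho_\alpha\le1$, and so
\[
2R/v=\psi(1+\rho_{\alpha'},D_{\alpha'})>\psi(1+\rho_\alpha,D_\alpha)\ge2R/v,
\]
a contradiction.
By the envelope theorem,
\[
E_{\rm r}'(\alpha)=\partial_\alpha F(\rho_\alpha,\alpha)
=\rho_\alpha\Bigl(\frac v{2D_\alpha}-R\Bigr).
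\]
The first factor is positive and the second is strictly decreasing.
The remaining assertions follow.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:Gal}}

Direct integration gives $\Phi_0=(T/D)^{\rho/2}$.
For $k\ge1$, let $A,B^{(2)},\dots,B^{(k)}$ be independent sums of $l$ entries,
and let $Y'=A+Z$. Then
\[
\Phi_k=\Ex\exp\Bigl\{-\rho u(A,Y')+\sum_{j=2}^ku(B^{(j)},Y')\Bigr\},
\]
and the Gaussian value is $\Phi_0$.
Shifting any one of the $k$ sums by $x$ turns the Gaussian value into
\[
\frac1{\sqrt{2\pi}}\int m_s(y-x)\,m_s(y)^\rho\,dy=\Phi_0\,e^{-\rho x^2/(2TD)}.
\]
By (\ref{eq:shift}), $J_{ii}=\rho/(TD)$ for each of them.
So (\ref{eq:mom}) gives (\ref{eq:Phi}).

Given $A$ and $Z$, a message with set of mistakes $S$ fits $Y$ at least as well
as $\beta^*$ with probability at most $\prod_i\hat m_s(Y_i')/m_0(Z_i)$, by
Markov's inequality.
Using $\min\{1,x\}\le x^\rho$ for the union over these messages, we obtain
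Gallager's bound
\[
\Pr[E_l]\le\binom LlM^{\rho l}\,\Phi_T^n.
\]
By H\"older's inequality $\Phi_T\le\Phi_1^{1-\rho}\Phi_2^\rho$, and
(\ref{eq:Gal}) follows from (\ref{eq:Phi}).
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:local}}

For the Gaussian dictionary, one row has the following law under $Q$.
The variable $Y'$ is $N(0,D/T)$.
Given $Y'$, a partial sum of $A$ or of $B$ with original variance $p$ has law
\begin{equation}\label{eq:post}
N\bigl(pY'/D,\ p(1-p/D)\bigr).
\end{equation}
Thus the Gaussian value of $\Ex_Q(Y'-A)^2$ is $T(1+s)/D$, and that of
$\Ex_Qu(A,Y')$ is
\begin{equation}\label{eq:ubar}
\bar u=\frac12\ln\frac DT-\frac{\rho s}{2TD}
=\alpha R+\partial_\rho F(\rho,\bar\alpha)+O(1/L).
\end{equation}
The derivative here is nonnegative, and it is zero if $\rho<1$.
Together with (\ref{eq:poly}), this proves the claims about $\Ex_QU$.

Let $\sigma_2(y)$ and $\sigma_3(y)$ be the variance and the third absolute central
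moment of $u(A,y)$ under $Q$, given $Y'=y$.
By (\ref{eq:poly}), each $Q$-moment of $u(A,Y')$ is bounded uniformly in $L$.
By Jensen's inequality the same holds for $\sigma_2(Y')$ and $\sigma_3(Y')$.
Also
\[
\Ex_Q\sigma_2(Y')=\tfrac12\Ex_Q(u(A,Y')-u(B,Y'))^2
\]
tends to a positive limit, by (\ref{eq:poly}) and (\ref{eq:post}).

For a small constant $c$, let $\cG$ be the event that
$cn\le\sum_i\sigma_2(Y_i')\le n/c$ and $\sum_i\sigma_3(Y_i')\le n/c$.
Markov's inequality for the fourth central moments of these sums gives
$Q(\cG^c)=O(n^{-2})$.
Let $\cG'$ be the part of $\cG$ on which
$|\Ex_Q[U|Y']-\Ex_QU|\le\sqrt n/c$.
By Chebyshev's inequality, $Q(\cG')\ge3/4$ if $c$ is small and $n$ is large.

Given $Y'$, the variable $U$ is a sum of independent terms.
The Berry--Esseen theorem \cite[Sec.~XVI.5]{Feller} states that its distribution
function differs from the normal one with the same mean and variance by at most
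$6\sum_i\sigma_3(Y'_i)/(\sum_i\sigma_2(Y'_i))^{3/2}$.
On $\cG$ this error is $O(n^{-1/2})$ and the variance is $\Theta(n)$, which proves
the bound for unit intervals.
On $\cG'$ the normal density is at least $c'/\sqrt n$ throughout the range
in (ii), so (ii) holds for a large enough constant $\ell$.

Finally,
\[
\pi(x|Y')=e^\Gamma\,\Ex_Q[e^{-U}1\{U\ge x\}\mid Y']\le e^{\Gamma-x}.
\]
On $\cG$, summing over the intervals $[x+j,x+j+1)$, $j\ge0$, gains a factor
$O(n^{-1/2})$.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:stab}}

Let $A_{S_1}$ and $A_{S_3}$ be the sums of the first columns over $S_1$ and $S_3$,
and let $B_{S_2}$ be the sum of the second columns over $S_2$.
A message with the given pattern satisfies
\[
Y-X\beta=Y''-B',\qquad Y''=Y'-A_{S_1}-B_{S_2}+A_{S_3},
\]
where $B'$ is a sum of $j=l(\theta_0+\theta_3)\le l$ columns used neither by
$\beta^*$ nor by the rival.
There are at most $M^j\le e^{n\alpha R(\theta_0+\theta_3)}$ such messages.
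Put $t=jv/L$ and, for one row,
\[
\zeta=\ln\frac{m_t(Y'')}{m_s(Y')}-\theta_1u(A,Y')-\theta_2u(B,Y').
\]

Condition on $Z$ and on the columns of $\beta^*$ and of the rival.
Apply Markov's inequality to $e^{V(\beta)}$, take the union over the messages,
and use $\min\{1,y\}\le y^\lambda$.
In each row, bound $(\hat m_t/m_t)^\lambda$ by $1-\lambda+\lambda\hat m_t/m_t$.
The probability in the lemma is then at most
\begin{equation}\label{eq:Xi}
e^{-\lambda x+\lambda n(\theta_3\alpha R-\theta_0\eta)}\,\Xi^n,\qquad
\Xi=\Ex_Q\Bigl[e^{\lambda\zeta}
\Bigl(1-\lambda+\lambda\frac{m_0(Y''-B')}{m_t(Y'')}\Bigr)\Bigr].
\end{equation}
We estimate $\Xi$ in three steps.

{\it The Gaussian mean.}
Let $\bar\zeta$ be the Gaussian value of $\Ex_Q\zeta$.
Put $p=s(\theta_1+\theta_2)$ and $z=\theta_1+\theta_2-\theta_3\in[0,1]$, so that
$T+t=D-p+s\theta_3=D-zs$.
By (\ref{eq:post}), the Gaussian value of $\Ex_Q(Y'')^2$ is
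\[
(D-p)\frac{D+\rho p}{DT}+s\theta_3+\frac{2s^2\theta_1\theta_2}D
\ \ge\ (T+t)\frac{D+\rho p}{DT}+\frac{2s^2\theta_1\theta_2}D,
\]
where we used $D+\rho p\le DT$.
Since $Y'$ has variance $D/T$ and $T+t\le D$, it follows that
\[
\bar\zeta\le\frac12\ln\frac D{D-zs}-\frac{\rho s(z+\theta_3)}{2DT}
-\frac{s^2\theta_1\theta_2}{D^2}-(z+\theta_3)\bar u.
\]
The first term has second derivative at least $s^2/(2D^2)$ in $z$.
It is therefore at most $\frac z2\ln(D/T)-s^2z(1-z)/(4D^2)$.
By (\ref{eq:ubar}),
\[
\bar\zeta+\theta_3\bar u\le-\frac{s^2}{4D^2}z(1-z)
-\frac{s^2}{D^2}\theta_1\theta_2-\frac{\rho s}{2DT}\theta_3.
\]
The three coefficients are bounded away from zero, as $\rho>0$ and
$s\ge\bar\alpha v$.
From $1-z=\theta_0+\theta_3$ we get $z(1-z)\ge\theta_0(1-\theta_0)-\theta_3$, so
\[
z(1-z)+\theta_1\theta_2+2\theta_3
\ge\theta_0\theta_1+\theta_0\theta_2+\theta_1\theta_2+\theta_3\ge d(\theta)/3.
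\]
Also $\alpha R\le\bar u+O(1/L)$ and $\theta_3\le d(\theta)$.
Hence there is $c_1=c_1(v,R,\bar\alpha)>0$ such that, for large $L$,
\begin{equation}\label{eq:drift}
\bar\zeta+\theta_3\alpha R\le-c_1d(\theta).
\end{equation}

{\it The Gaussian exponential moment.}
Let $\Psi$ be the Gaussian value of $\Ex_Qe^{\lambda\zeta}$.
It is also the Gaussian value of $\Ex_Q[e^{\lambda\zeta}m_0(Y''-B')/m_t(Y'')]$.
Both $\zeta$ and the logarithm of the density of $Q$ are, up to additive
constants, quadratic forms in
\[
W=(Z,\,A_{S_1},\,A-A_{S_1},\,B_{S_2},\,B-B_{S_2},\,A_{S_3},\,B').
\]
Their coefficients and the variances of $W$ are smooth in $(\alpha,\theta)$.
Thus $\Psi$ is defined for all real $\alpha\in[\bar\alpha,1]$ and all $\theta$ in
the compact convex set
\[
\{\theta_i\ge0,\ \theta_0+\theta_1+\theta_2=1,\ \theta_3\le\theta_1\}.
\]
It is a smooth positive factor times $\det(I+\Sigma H)^{-1/2}$.
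The positive definiteness that makes it finite holds at $\lambda=0$.
By compactness, $\ln\Psi$ is finite and smooth for $0\le\lambda\le\lambda_0$,
with $\lambda_0>0$ depending only on $(v,R,\bar\alpha)$.

At each corner $\zeta=0$ almost surely, so $\partial_\lambda^2\ln\Psi$ vanishes
there.
Every $\theta$ lies within distance $O(d(\theta))$ of a corner.
Hence $\partial_\lambda^2\ln\Psi=O(d(\theta))$, and
$\ln\Psi\le\lambda\bar\zeta+O(\lambda^2d(\theta))$.
By (\ref{eq:drift}) we can fix a small $\lambda>0$, depending only on
$(v,R,\bar\alpha)$, such that
\begin{equation}\label{eq:Psi}
\ln\Psi+\lambda\theta_3\alpha R\le-\lambda c_1d(\theta)/2.
\end{equation}

{\it A general law.}
Write the two terms of $\Xi$ as expectations under $\Pr$ divided by $\Phi_2$, and
apply (\ref{eq:mom}) to each of them and to $\Phi_2$. This gives
\[
\ln\Xi=\ln\Psi+b(\theta)/L+O(L^{-2}).
\]
The function $b$ is Lipschitz in $\theta$, uniformly in $\alpha$, because the
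$p_i$ and $J$ are smooth in $(\alpha,\theta)$.
At the corners $\theta_1=1$ and $\theta_2=1$ we have $\Xi=\Psi=1$.
At the corner $\theta_0=1$ we have $\Psi=1$ and, by (\ref{eq:Phi}),
\[
\Xi=1-\lambda+\lambda\Phi_3/\Phi_2=e^{\lambda\eta+O(L^{-2})}.
\]
So $b(\theta)/L-\lambda\theta_0\eta$ is $O(L^{-2})$ at all three corners, and its
Lipschitz constant is $O(1/L)$. Therefore
\[
\ln\Xi=\ln\Psi+\lambda\theta_0\eta+O(d(\theta)/L+L^{-2}).
\]
Combined with (\ref{eq:Xi}) and (\ref{eq:Psi}), this proves the lemma for large
$L$, with $c_0=\lambda c_1/4$.
\hfill$\square$

\end{document}
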